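# The Sharp Rate Penalty for Not Knowing a Spectral-Norm Bounded Channel Error in Amplify-and-Forward MIMO Relaying

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much an amplify-and-forward (AF) multiple-input multiple-output (MIMO) relay loses by not knowing its channel error. The system has two hops, no direct link, a white Gaussian source, a memoryless linear relay and an informed destination. The error affects the second hop and is bounded in spectral norm. Earlier work asserts that knowing the error does not improve the worst-case mutual information (MI). We prove that the supremum, over all such systems, of the factor by which it does is exactly**

$$\kappa_n=\sum_{i=1}^n3^{-\lceil\log_2 i\rceil},$$

**where $n$ is the smallest of the three antenna numbers. This sequence begins $1,4/3,13/9,14/9$ and tends to $2$. The matching guarantee holds at every signal-to-noise ratio (SNR), with no additive term, and is met by switching off the weakest streams of a water-filling precoder. We also give an explicit formula that locates the optimal worst-case MI of every such system in an interval of at most $5n$ bits. For the mean square error (MSE), the corresponding factor is at most $33/32$, and it equals one if every active stream has first-hop SNR at least $1/3$.**

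***Index Terms*— Amplify-and-forward relaying, compound MIMO channel, duality gap, mutual information (MI), mean square error (MSE), imperfect channel state information (CSI).**

## I. Introduction

An amplify-and-forward (AF) relay with several antennas multiplies its observation by a matrix and transmits the result. With perfect channel state information (CSI), the best matrix is known for the mutual information (MI) [1], [2], for the mean square error (MSE) [3], and for a broad family of other criteria [4]. For MI and MSE, it pairs the eigenmodes of the two hops and assigns powers by water-filling.

When the channel is known only up to a bounded error, there are two worst-case values to compare. A *robust* transmitter fixes its precoder before the error is chosen, whereas a *genie-aided* transmitter is told the error first. For a point-to-point link with a spectral-norm bounded error, Loyka and Charalambous [5] conjectured that the two rates coincide. Sun, Koksal and Shroff [6] proved this, and [7] extended the conclusion to many other metrics.

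Shen, Wang, Levy and Zhao [8] posed the corresponding problem for an AF relay. They computed the genie-aided MI and MSE, and stated in their Theorems 1 and 2 that the robust values are the same. Related worst-case studies treat single-stream multirelay beamforming [9], energy efficiency [10] and matrix-monotonic formulations [11].

The proofs of the two theorems in [8] use Lemma 2 of that paper, which says that a decreasing Schur-convex function reverses weak majorization. The correct hypothesis is Schur-concavity [12, Ch. 3, Theorem A.8]. For instance, $(2,2)\prec(3,1)$, yet $\frac12+\frac12<\frac13+1$. Both theorems in fact fail in general. This leaves a quantitative question that, as far as we know, has not been asked: *how much can knowledge of the error be worth to the relay?*

For MI we answer this question exactly. The ratio of the genie-aided value to the robust value has supremum $\kappa_n$, for every antenna configuration. The upper bound comes from truncating the precoder of [8]. The lower bound requires a converse for all relay matrices, diagonal or not. We obtain it from an explicit approximation of the robust MI to within a constant number of bits per stream, in the spirit of the constant-gap results of [13]. For MSE we show that the conclusion of [8] is always nearly true, and exactly true under a mild SNR condition.

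Section II sets up the problem. Section III proves the MI guarantee, and Section IV gives the approximation and proves that the guarantee is tight. Section V treats MSE. Examples and conclusions follow in Sections VI and VII.

*Notation:* $|\mathbf A|$ is the determinant, $\|\mathbf A\|$ the spectral norm, and $\sigma_i(\mathbf A)$ the $i$th largest singular value. A contraction is a matrix of norm at most one. $\mathbf A_{[k]}$ is the leading $k\times k$ block, and $\preceq$ is the semidefinite order. We write $(x)_+=\max\{x,0\}$, $\log$ for the base-2 logarithm, and $\mathcal S_k$ for the permutations of $\{1,\dots,k\}$.

## II. System Model and Problem Formulation

### A. Signal Model Description

We use the model of [8]. The source, relay and destination have $N_s$, $N_r$ and $N_d$ antennas, and $n=\min\{N_s,N_r,N_d\}$. The destination observes

$$\mathbf y_d=\mathbf H_{rd}\mathbf F(\mathbf H_{sr}\mathbf s+\mathbf n_r)+\mathbf n_d .$$

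The vectors $\mathbf s,\mathbf n_r,\mathbf n_d$ are independent and circular Gaussian, with covariances $(P_s/N_s)\mathbf I$, $\sigma_r^2\mathbf I$ and $\sigma_d^2\mathbf I$. The relay matrix $\mathbf F$ may use transmit power at most $P_r$. The relay knows $\mathbf H_{sr}$, and the destination knows the true channels. Write

$$\frac{P_s}{N_s\sigma_r^2}\mathbf H_{sr}\mathbf H_{sr}^H=\mathbf U\mathbf S\mathbf U^H,\qquad \mathbf S=\mathrm{diag}\{s_i\},$$

where $\mathbf U$ is unitary and $s_1\ge s_2\ge\cdots$ are the first-hop SNRs.

### B. Imperfect CSI Model

The relay knows only that $\|\mathbf H_{rd}-\hat{\mathbf H}_{rd}\|\le\epsilon$. Let $\hat{\mathbf H}_{rd}=\hat{\mathbf U}\mathbf\Lambda\hat{\mathbf V}^H$ be a singular value decomposition, with singular values $\lambda_1\ge\lambda_2\ge\cdots$. Substitute

$$\mathbf H=\hat{\mathbf U}^H\mathbf H_{rd}\hat{\mathbf V},\qquad \mathbf F=\frac{\sigma_d}{\sigma_r}\hat{\mathbf V}\mathbf T(\mathbf I+\mathbf S)^{-1/2}\mathbf U^H,\qquad P=\frac{P_r}{\sigma_d^2}.$$

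The admissible precoders and channels are then described by

$$\mathrm{tr}(\mathbf T\mathbf T^H)\le P,\qquad\|\mathbf H-\mathbf\Lambda\|\le\epsilon. \tag{1}$$

Let $\mathbf G$ be the admissible diagonal channel with entries $g_i=(\lambda_i-\epsilon)_+$. We assume throughout that $P,s_1,g_1>0$, since otherwise both worst-case rates vanish.

### C. Problem Formulation

Put $\mathbf E=(\mathbf I+\mathbf T^H\mathbf H^H\mathbf H\mathbf T)^{-1}$ and $\mathbf W=\mathbf S(\mathbf I+\mathbf S)^{-1}$. The half-duplex MI, and the Wiener-filter MSE in units of $P_s/N_s$, are

$$\mathrm{MI}(\mathbf T,\mathbf H)=\frac12\log\frac{|\mathbf I+\mathbf H\mathbf T\mathbf T^H\mathbf H^H|}{|\mathbf I+\mathbf H\mathbf T(\mathbf I+\mathbf S)^{-1}\mathbf T^H\mathbf H^H|}=\frac12\log\frac{|\mathbf I+\mathbf S|}{|\mathbf I+\mathbf S\mathbf E|}, \tag{2}$$

$$\mathrm{MSE}(\mathbf T,\mathbf H)=N_s-\mathrm{tr}(\mathbf W)+\mathrm{tr}(\mathbf W\mathbf E). \tag{3}$$

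With all optimizations subject to (1), define

$$C_{\rm rob}=\max_{\mathbf T}\min_{\mathbf H}\mathrm{MI},\qquad C_{\rm gen}=\min_{\mathbf H}\max_{\mathbf T}\mathrm{MI},$$

$$J_{\rm rob}=\min_{\mathbf T}\max_{\mathbf H}\mathrm{MSE},\qquad J_{\rm gen}=\max_{\mathbf H}\min_{\mathbf T}\mathrm{MSE}.$$

We study the ratios $C_{\rm gen}/C_{\rm rob}\ge1$ and $J_{\rm rob}/J_{\rm gen}\ge1$. The genie-aided values are known.

*Proposition 1 ([8, Propositions 1 and 2]):* Both genie-aided values are attained at $\mathbf H=\mathbf G$ by precoders of the form $\mathrm{diag}\{\sqrt{p_i}\}$. With $x_i=p_ig_i^2$, and with $p_i\ge0$ and $\sum_ip_i\le P$,

$$C_{\rm gen}=\max_{p}\frac12\sum_{i=1}^n\log\frac{(1+s_i)(1+x_i)}{1+s_i+x_i},\qquad J_{\rm gen}=N_s-\max_p\sum_{i=1}^n\frac{s_i}{1+s_i}\frac{x_i}{1+x_i}. \tag{4}$$

This does not depend on the faulty lemma. By [1], [3], the optimum for a known $\mathbf H$ is (4) with $\sigma_i(\mathbf H)$ in place of $g_i$. It improves with each singular value, and Weyl's inequality gives $\sigma_i(\mathbf H)\ge g_i$.

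We will often take $\mathbf T=\mathbf D\oplus\mathbf 0$, where $\mathbf D$ is $k\times k$, diagonal and positive, and $k\le n$. In that case $\mathbf E=\mathbf E_{[k]}\oplus\mathbf I$. Discarding the rows of $\mathbf H$ after the $k$th gives

$$\mathbf E_{[k]}\preceq(\mathbf I+\mathbf D\mathbf H_{[k]}^H\mathbf H_{[k]}\mathbf D)^{-1}. \tag{5}$$

## III. A Universal Guarantee for the Worst-Case MI

In this section we show that a truncation of the genie-aided precoder always secures the fraction $1/\kappa_n$ of $C_{\rm gen}$.

The first problem in (4) is concave. By its optimality conditions there is a $\nu>0$ such that the active streams are those with $g_i^2s_i/(1+s_i)>\nu$, say $i=1,\dots,m$. They satisfy

$$\frac{s_i}{(1+x_i)(1+s_i+x_i)}=\frac{\nu}{g_i^2}. \tag{6}$$

For $i\le m$ define

$$y_i=\frac{\sqrt\nu}{g_i},\qquad\beta_i=(1+x_i)y_i,\qquad\varphi_i=\beta_iy_i,\qquad\alpha_i=\frac{(1+s_i)(1+x_i)}{1+s_i+x_i}.$$

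Substituting (6) gives

$$\varphi_i=\frac{s_i}{1+s_i+x_i}<1,\qquad\beta_i^2=s_i(1-\varphi_i),\qquad\alpha_i=(1+s_i)(1-\varphi_i)=1+\beta_i^2-\varphi_i. \tag{7}$$

The solution $x_i$ of (6) increases with $s_i$ and $g_i$. Both $\beta_i^2=(1/s_i+1/(1+x_i))^{-1}$ and $\alpha_i$ increase with $s_i$ and $x_i$. Hence $x_i,\beta_i,\alpha_i$ are nonincreasing in $i$, while $y_i$ is nondecreasing. Also $y_i\le\beta_i$.

Let $a_i=\frac12\log\alpha_i$ and $A_k=a_1+\dots+a_k$, so that $A_0=0$ and $A_m=C_{\rm gen}$. For $1\le k\le m$ let

$$\mathbf T_k=\mathrm{diag}\{\sqrt{p_1},\dots,\sqrt{p_k},0,\dots,0\}.$$

The precoder proposed in [8] is $\mathbf T_m$.

We need two lemmas. The first bounds the error matrix for any diagonal precoder, and the second is specific to the allocation (6).

*Lemma 1:* Let $k\le n$ and $g_k>0$. Let $\mathbf T=\mathbf D\oplus\mathbf 0$ with $\mathbf D=\mathrm{diag}\{\sqrt{p_i}\}_{i\le k}$ for arbitrary $p_i>0$, and put $\mathbf N=\mathrm{diag}\{g_i/(1+p_ig_i^2)\}_{i\le k}$. For each admissible $\mathbf H$ there is a contraction $\mathbf K$ such that

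$$\mathbf E_{[k]}\preceq\mathbf N^{1/2}\mathbf Z\mathbf G_{[k]}^{-1}\mathbf Z^H\mathbf N^{1/2},\qquad\mathbf Z=\tfrac12(\mathbf I+\mathbf K).$$

*Proof:* See Appendix II. ■

*Lemma 2:* For $i,j\le m$, the positive number $\eta_{ij}=1+\frac12\beta_i(y_j-y_i)$ satisfies

$$\ln\eta_{ij}\le\tfrac12(\varphi_j-\varphi_i)+\tfrac12(\ln\alpha_i-\ln\alpha_j)_+ .$$

*Proof:* See Appendix III. ■

*Theorem 1:* For every $1\le k\le m$ and every admissible $\mathbf H$,

$$\mathrm{MI}(\mathbf T_k,\mathbf H)\ge L_k:=\tfrac12\left(3A_k-A_{\lfloor k/2\rfloor}-A_{\lceil k/2\rceil}\right). \tag{8}$$

Moreover,

$$C_{\rm rob}\ge\max_{k\le m}L_k\ge\frac{C_{\rm gen}}{\kappa_m}\ge\frac{C_{\rm gen}}{\kappa_n}. \tag{9}$$

*Proof:* Let $b_i=s_i/\beta_i$, $\mathbf B=\mathrm{diag}\{b_i\}_{i\le k}$ and $\mathbf Y=\mathrm{diag}\{y_i\}_{i\le k}$. Lemma 1 gives

$$\mathbf S_{[k]}^{1/2}\mathbf E_{[k]}\mathbf S_{[k]}^{1/2}\preceq\mathbf B^{1/2}\mathbf Z\mathbf Y\mathbf Z^H\mathbf B^{1/2}\preceq\tfrac12\mathbf B\mathbf Y+\tfrac12\mathbf B^{1/2}\mathbf K\mathbf Y\mathbf K^H\mathbf B^{1/2},$$

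where the second step uses $(\mathbf I-\mathbf K)\mathbf Y(\mathbf I-\mathbf K)^H\succeq\mathbf 0$. Add $\mathbf I$, factor out the diagonal matrix $\mathbf I+\frac12\mathbf B\mathbf Y$, and apply (A2) of Appendix I. For some $\pi\in\mathcal S_k$ we obtain

$$|\mathbf I+\mathbf S_{[k]}\mathbf E_{[k]}|\le\prod_{i\le k}\left(1+\tfrac12b_i(y_i+y_{\pi(i)})\right)=\prod_{i\le k}\frac{\eta_{i\pi(i)}}{1-\varphi_i}.$$

The equality holds because $b_i=\beta_i/(1-\varphi_i)$ by (7). Hence (2) and (7) yield

$$\mathrm{MI}(\mathbf T_k,\mathbf H)\ge A_k-\frac12\sum_{i\le k}\log\eta_{i\pi(i)}.$$

Now apply Lemma 2. The terms $\varphi_{\pi(i)}-\varphi_i$ sum to zero, so

$$\mathrm{MI}(\mathbf T_k,\mathbf H)\ge A_k-\frac12\sum_{i\le k}(a_i-a_{\pi(i)})_+ .$$

By (A3), the last sum is at most $A_{\lfloor k/2\rfloor}+A_{\lceil k/2\rceil}-A_k$. This proves (8).

Put $\theta_i=3^{-\lceil\log i\rceil}$ and $\kappa_0=0$. We claim that

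$$3\kappa_k-\kappa_{\lfloor k/2\rfloor}-\kappa_{\lceil k/2\rceil}=2\qquad(k\ge1). \tag{10}$$

This holds for $k=1$. For $k\ge2$, passing from $k-1$ to $k$ changes the left side by $3\theta_k-\theta_{\lceil k/2\rceil}$. The change is zero, since $\lceil\log\lceil k/2\rceil\rceil=\lceil\log k\rceil-1$.

Let $L=\max_kL_k$. We show by induction that $A_k\le\kappa_kL$. First, $A_1=L_1\le L$. For $2\le k\le m$, the definition of $L_k$ and (10) give

$$3A_k\le2L+A_{\lfloor k/2\rfloor}+A_{\lceil k/2\rceil}\le\left(2+\kappa_{\lfloor k/2\rfloor}+\kappa_{\lceil k/2\rceil}\right)L=3\kappa_kL.$$

Taking $k=m$ proves (9). ■

Two consequences are worth recording:

- The design costs one water-filling computation and a comparison of the $m$ numbers $L_k$.
- Since $L_m\ge A_m/2$, the untruncated precoder of [8] always delivers at least half of the rate claimed for it. Section VI shows that one half is the best constant for that precoder, already for $n=2$.

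## IV. The Optimal Worst-Case MI and Tightness of the Guarantee

To show that $\kappa_n$ cannot be reduced, we must bound the worst-case MI of an arbitrary relay matrix. We do this by approximating $C_{\rm rob}$ for every system.

Let $\ell$ be the number of singular values $\lambda_i>\epsilon$, and let $r=\min\{N_s,\ell\}\le n$. For $i\le\ell$ put

$$q_i=\lambda_i^2-\epsilon^2,\qquad\rho_i=\frac{\lambda_i-\epsilon}{\lambda_i+\epsilon},$$

and let $\mathbf Q=\mathrm{diag}\{q_i\}$ and $\mathbf R=\mathrm{diag}\{\rho_i\}$. Both sequences are nonincreasing, and $q_i\rho_i=g_i^2$. Define $\Phi_0=0$ and

$$\Phi_k=\min_{\pi\in\mathcal S_k}\frac12\sum_{i=1}^k\log\min\left\{1+s_i,\ \frac Pk\,q_i\rho_{\pi(i)}\right\},\qquad\Phi=\max_{0\le k\le r}\Phi_k. \tag{11}$$

The minimizing permutation is found by sorting. After $\log(Pq_i/k)$ is subtracted, each logarithm is the minimum of a number depending on $i$ and $\log\rho_{\pi(i)}$. A sum of such minima is smallest for opposite orderings, so a larger $(1+s_i)/q_i$ receives a smaller $\rho_{\pi(i)}$.

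The next lemma limits what the error can do. The one after it constructs a damaging error.

*Lemma 3:* For $k\le\ell$ and admissible $\mathbf H$, the block $\mathbf H_{[k]}$ is invertible and

$$\|\mathbf Q_{[k]}^{1/2}\mathbf H_{[k]}^{-1}\mathbf R_{[k]}^{1/2}\|\le3/2 .$$

*Lemma 4:* Let $0\le j\le\ell$, and let $\mathbf V\in\mathbb C^{\ell\times j}$ have orthonormal columns. There is a matrix $\mathbf X$ with $\|\mathbf X\|\le2$ such that $\mathbf H=\mathbf R^{1/2}\mathbf X\mathbf Q^{1/2}\oplus\mathbf 0$ is admissible and

$$|\mathbf V^H\mathbf X^H\mathbf R\mathbf X\mathbf V|\ge27^{-j}\rho_1\cdots\rho_j .$$

*Proof of Lemmas 3 and 4:* See Appendix IV. ■

*Theorem 2:* Every system of Section II satisfies

$$\Phi-r\le C_{\rm rob}\le\Phi+4r.$$

The lower bound is achieved by giving equal power to the first $k$ eigenmodes, where $k$ maximizes $\Phi_k$.

*Proof:* For a given $k$, write $\xi_{ij}=(P/k)q_i\rho_j$.

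*Achievability.* The case $k=0$ is trivial. For $1\le k\le r$ take $\mathbf T=\sqrt{P/k}\,\mathbf I_k\oplus\mathbf 0$. By (5), $\mathbf E_{[k]}\preceq(k/P)\mathbf H_{[k]}^{-1}\mathbf H_{[k]}^{-H}$. Lemma 3 and (A2) give, for some $\pi\in\mathcal S_k$,

$$2^{2\,\mathrm{MI}(\mathbf T,\mathbf H)}\ge\prod_{i\le k}\frac{1+s_i}{1+\frac94s_i/\xi_{i\pi(i)}}\ge\left(\frac4{13}\right)^k\prod_{i\le k}\min\{1+s_i,\xi_{i\pi(i)}\}.$$

Hence $\mathrm{MI}(\mathbf T,\mathbf H)\ge\Phi_k-k$ for every admissible $\mathbf H$.

*Converse.* Fix an admissible $\mathbf T$. Its columns with $s_i=0$ add the same positive semidefinite matrix inside both determinants of the first ratio in (2). Setting them to zero cannot decrease the MI for any $\mathbf H$, so we do this.

Let $\bar{\mathbf T}$ consist of the first $\ell$ rows of $\mathbf T$, and put

$$\mathbf M=\mathbf Q^{1/2}\bar{\mathbf T},\qquad\mathbf M'=\mathbf M(\mathbf I+\mathbf S)^{-1/2},\qquad\tau_i=\sigma_i^2(\mathbf M),\qquad\tau_i'=\sigma_i^2(\mathbf M').$$

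The rank of $\mathbf M$ is at most $r$. The indices with $\rho_i\tau_i\ge1$ therefore form a set $\{1,\dots,k\}$ with $0\le k\le r$. Let $\pi$ attain $\Phi_k$, and set

$$\mathcal J=\{i\le k:1+s_i\le\xi_{i\pi(i)}\},\qquad\mathcal I=\{1,\dots,k\}\setminus\mathcal J .$$

Let $j$ and $h=k-j$ be the sizes of $\mathcal J$ and $\mathcal I$. Empty products below equal one.

Apply Lemma 4 to the $j$ leading left singular vectors of $\mathbf M'$, and let $\mathbf H$ be the resulting channel. By (A2), the numerator of the first ratio in (2) is at most

$$\prod_{i\le r}(1+4\rho_i\tau_i)\le5^r\prod_{i\le k}\rho_i\tau_i. \tag{12}$$

Since $\mathbf M'\mathbf M'^H\succeq\mathbf V\,\mathrm{diag}\{\tau_i'\}_{i\le j}\mathbf V^H$, the denominator is at least

$$|\mathbf V^H\mathbf X^H\mathbf R\mathbf X\mathbf V|\prod_{i\le j}\tau_i'\ge27^{-j}\prod_{i\le j}\rho_i\tau_i'. \tag{13}$$

Apply (A1) to the two factorizations $\mathbf M=\mathbf M'(\mathbf I+\mathbf S)^{1/2}$ and $\mathbf M=\mathbf Q^{1/2}\bar{\mathbf T}$. In the second, also use the arithmetic–geometric mean inequality and $\sum_i\sigma_i^2(\bar{\mathbf T})\le P$. This gives

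$$\prod_{i\in\mathcal J}\tau_i\le\prod_{i\le j}\tau_i'\prod_{i\in\mathcal J}(1+s_i),\qquad\prod_{i\in\mathcal I}\tau_i\le\prod_{i\in\mathcal I}\frac{Pq_i}{h}\le e^{k/e}\prod_{i\in\mathcal I}\frac{Pq_i}{k}, \tag{14}$$

where we used $(k/h)^h\le e^{k/e}$.

Finally, $\prod_{j<i\le k}\rho_i\le\prod_{i\in\mathcal I}\rho_{\pi(i)}$, because the left side contains the $h$ smallest of $\rho_1,\dots,\rho_k$. Combining this with (12)–(14),

$$2^{2\,\mathrm{MI}(\mathbf T,\mathbf H)}\le(135\,e^{1/e})^r\prod_{i\in\mathcal J}(1+s_i)\prod_{i\in\mathcal I}\xi_{i\pi(i)}\le2^{8r}\,2^{2\Phi_k}.$$

Thus every precoder has an admissible channel on which its MI is at most $\Phi+4r$. ■

We can now state the main result.

*Theorem 3:* Fix $N_s,N_r,N_d$. Taking the supremum over all channels, error radii and powers in the model of Section II,

$$\sup\frac{C_{\rm gen}}{C_{\rm rob}}=\kappa_n=\sum_{i=1}^n3^{-\lceil\log_2i\rceil}.$$

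*Proof:* Theorem 1 gives the upper bound. For the lower bound, let $\omega>1$ and choose

$$\epsilon=1,\qquad P=\omega^2,\qquad1+s_i=\omega^{2\theta_i},\qquad\lambda_i=1+\omega^{\theta_i-1}\quad(i\le n),$$

with all remaining $s_i$ and $\lambda_i$ equal to zero. Equal powers in (4) give $x_i=\omega^{2\theta_i}/n$, and hence

$$C_{\rm gen}\ge\kappa_n\log\omega-\frac n2\log(n+1).$$

Since $g_i\le1$, we have $q_i\le3g_i$ and $\rho_j\le g_j/2$. Therefore

$$\min\left\{1+s_i,\frac Pkq_i\rho_j\right\}\le\frac32\,\omega^{2\theta_i-(\theta_i-\theta_j)_+}.$$

Use the reversal $\pi(i)=k+1-i$ in (11). By (10), every $1\le k\le n$ satisfies

$$\Phi_k\le\tfrac12\left(3\kappa_k-\kappa_{\lfloor k/2\rfloor}-\kappa_{\lceil k/2\rceil}\right)\log\omega+k=\log\omega+k.$$

Theorem 2 now gives $C_{\rm rob}\le\log\omega+5n$. Letting $\omega\to\infty$ completes the proof. ■

Theorem 2 also identifies the second hops on which a large loss is possible.

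*Corollary 1:* Fix the antenna numbers, $\hat{\mathbf H}_{rd}$ and $\epsilon$, and let

$$\Gamma=\frac12\sum_{i\le r/2}\log\frac{\rho_i}{\rho_{r+1-i}}.$$

The supremum of $C_{\rm gen}-C_{\rm rob}$ over all first hops and relay powers lies in $[\Gamma-5r,\ \Gamma+2r]$.

*Proof:* See Appendix V. ■

These results can be read as follows:

- For $n=2^t$ we have $\kappa_n=2-(2/3)^t$. Knowing the error never doubles the worst-case rate, but it can come arbitrarily close to doing so as $n$ grows.
- The gain $g_i^2$ splits into a transmit factor $q_i$ and a receive factor $\rho_i$. Up to a constant per stream, the worst error acts as if it permuted the receive factors of the streams in use. Physically, it steers a weak mode, together with the relay noise that the mode carries, onto the receive direction of a strong mode.
- A large loss per stream requires a singular value only slightly above $\epsilon$. If $\lambda_r\ge2\epsilon$, for example, then $\Gamma\le\frac r4\log3$.

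## V. The Worst-Case MSE

Lemma 1 also controls the MSE, for which the penalty is much smaller. Let $\mathbf T^\circ$ be the diagonal precoder that solves the second problem in (4); this is the MSE design of [8]. In this section $m$, $\nu$ and $x_i$ refer to that problem.

Put $u_i=\sqrt{s_i/(1+s_i)}$ and $y_i=\sqrt\nu/g_i$. The optimality conditions for the active streams $i\le m$ read

$$\frac1{1+x_i}=\frac{y_i}{u_i}<1. \tag{15}$$

*Theorem 4:* For every admissible $\mathbf H$,

$$\mathrm{MSE}(\mathbf T^\circ,\mathbf H)\le J_{\rm gen}+\frac14\sum_{j\le m}y_j(u_1-2u_j)_+\le\frac{33}{32}J_{\rm gen}. \tag{16}$$

Thus $J_{\rm rob}\le\frac{33}{32}J_{\rm gen}$. If $u_m\ge u_1/2$, and in particular if $s_m\ge1/3$, then $(\mathbf T^\circ,\mathbf G)$ is a saddle point and $J_{\rm rob}=J_{\rm gen}$.

*Proof:* By (15), the matrix $\mathbf N$ of Lemma 1 is $\mathrm{diag}\{\sqrt\nu/u_i\}$. Since $J_{\rm gen}=\mathrm{MSE}(\mathbf T^\circ,\mathbf G)$, equation (3) gives

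$$\mathrm{MSE}(\mathbf T^\circ,\mathbf H)-J_{\rm gen}\le\sum_{j\le m}y_j\Big(\sum_{i\le m}u_i|Z_{ij}|^2-u_j\Big).$$

Let $\mu_j=\sum_{i\ne j}|K_{ij}|^2$, so that $\mu_j\le1-|K_{jj}|^2$. Then

$$|Z_{jj}|^2\le\tfrac12(1+|K_{jj}|^2)\le1-\tfrac12\mu_j,\qquad\sum_{i\ne j}|Z_{ij}|^2=\tfrac14\mu_j .$$

The $j$th bracket is thus at most $\frac14\mu_j(u_1-2u_j)\le\frac14(u_1-2u_j)_+$. This is the first inequality in (16).

Put $z_j=1-u_j^2+u_jy_j$. Since $N_s\ge m$, we have $J_{\rm gen}\ge\sum_{j\le m}z_j$. Also $u_jz_j-y_j=(1-u_j^2)(u_j-y_j)\ge0$. Hence

$$y_j(u_1-2u_j)_+\le u_j(1-2u_j)_+\,z_j\le z_j/8,$$

which proves the second inequality.

If $u_m\ge u_1/2$, the sum in (16) vanishes and $\mathbf G$ is a worst channel for $\mathbf T^\circ$. By Proposition 1, $\mathbf T^\circ$ is a best precoder for $\mathbf G$. Finally, $s_m\ge1/3$ implies $u_m\ge1/2>u_1/2$. ■

- Theorem 2 of [8] is therefore valid whenever all active first-hop SNRs are at least $1/3$, or about $-4.77$ dB. Section VI shows that this threshold cannot be lowered.
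- We do not claim that $33/32$ is the best constant.

## VI. Examples

The following examples are evaluated in closed form. Each node has two antennas and $\epsilon=1$. We use the admissible channel

$$\mathbf H=\mathbf\Lambda-\begin{bmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{bmatrix},\qquad c=1-\cos\psi .$$

Its squared column norms are $h_i=g_i^2+2c\lambda_i$, and its determinant is $\delta=g_1g_2+c(\lambda_1+\lambda_2)$. At $c=0$ it equals $\mathbf G$.

### A. MI of the Untruncated Precoder

For $\omega>1$ take $(s_1,s_2)=(\omega^2,1)$, $(g_1,g_2)=(1,1/\omega)$ and $P=3\omega^2-1$. Condition (6) holds with $\nu=1/(6\omega^2)$ and $(p_1,p_2)=(2\omega^2-1,\omega^2)$. Hence

$$C_{\rm gen}=\tfrac12\log\left(\tfrac89(1+\omega^2)\right).$$

The numerator of the first ratio in (2) is $1+p_1h_1+p_2h_2+p_1p_2\delta^2$. The denominator is the same expression with $p_i/(1+s_i)$ in place of $p_i$. At $c=1/(2\omega)$ these are asymptotic to $29\omega^2/2$ and $\omega/2$. Therefore $\mathrm{MI}(\mathbf T_2,\mathbf H)/C_{\rm gen}\to1/2$.

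For $\omega=100$, Theorem 1 of [8] promises $6.56$ bits, but $\mathbf T_2$ delivers $5.62$ bits on this channel. By (8), the truncated precoder $\mathbf T_1$ guarantees $6.35$ bits on every admissible channel.

### B. The MSE Threshold

Fix $0<s_2<1/3$, and choose $s_1$ so large that $u_1>2u_2$. As $P\to\infty$, both streams are active, $\nu\to0$, and $\sqrt\nu\,p_i\to u_i/g_i$. Therefore

$$\frac{\mathrm{tr}(\mathbf W\mathbf E)}{\sqrt\nu}\to\frac{u_1g_1h_2+u_2g_2h_1}{\delta^2}.$$

The limit has a positive derivative at $c=0$ exactly when

$$u_1g_1\lambda_2+u_2g_2\lambda_1>(\lambda_1+\lambda_2)(u_1g_2+u_2g_1).$$

For $(g_1,g_2)=(\zeta,\zeta^2)$, the two sides are $u_1\zeta+O(\zeta^2)$ and $2u_2\zeta+O(\zeta^2)$. Choose $\zeta$ small, then $c>0$ small, and then $P$ large. The resulting channel is strictly worse for $\mathbf T^\circ$ than $\mathbf G$ is, so $(\mathbf T^\circ,\mathbf G)$ is not a saddle point.

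## VII. Conclusions

For two-hop AF MIMO relaying with a white source and a spectral-norm bounded second-hop error, the sharp factor between the genie-aided and robust MI is $\kappa_n$. Choosing the number of streams correctly is enough to meet this guarantee. With equal powers, it is also enough to come within $5n$ bits of the robust optimum. For MSE, the design of [8] is within a factor $33/32$ of optimal, and it is exactly optimal when all active first-hop SNRs are at least $1/3$.

The sharp MSE constant remains open. Our converse concerns one relay matrix applied symbol by symbol. We do not know how $\kappa_n$ changes if the relay mixes several channel uses or if the source also precodes.

## Appendix I: Standard Inequalities

Rectangular matrices are padded with zeros where necessary. The Gelfand–Naimark inequality [14, Theorem III.4.5] states that, for square $\mathbf A,\mathbf B$ and any index set $\mathcal J$ of size $j$,

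$$\prod_{i\in\mathcal J}\sigma_i(\mathbf A\mathbf B)\le\prod_{i\in\mathcal J}\sigma_i(\mathbf A)\prod_{i\le j}\sigma_i(\mathbf B). \tag{A1}$$

Taking adjoints shows that $\mathbf A$ and $\mathbf B$ may be exchanged on the right.

The function $t\mapsto\ln(1+e^{2t})$ is increasing and convex, so its sums respect weak majorization [12]. Using (A1) with $\mathcal J=\{1,\dots,j\}$ for each $j$ therefore gives

$$|\mathbf I+\mathbf A\mathbf Z\mathbf B\mathbf B^H\mathbf Z^H\mathbf A^H|\le\prod_i\left(1+\|\mathbf Z\|^2\sigma_i^2(\mathbf A)\sigma_i^2(\mathbf B)\right). \tag{A2}$$

If $\mathbf A$ and $\mathbf B$ are diagonal, the right side pairs their entries according to some permutation.

Finally, for $c_1\ge\dots\ge c_k$,

$$\max_{\pi\in\mathcal S_k}\sum_{i\le k}(c_i-c_{\pi(i)})_+=\sum_{i\le k/2}(c_i-c_{k+1-i}). \tag{A3}$$

To see this, let $c=c_{\lceil k/2\rceil}$ and bound each term by $(c_i-c)_++(c-c_{\pi(i)})_+$. The total is $\sum_i|c_i-c|$, which equals the right side. The reversal attains it.

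## Appendix II: Proof of Lemma 1

We drop the subscript $[k]$. Since $\|\mathbf H-\mathbf\Lambda\|\le\epsilon$, we have $\mathbf H+\mathbf H^H\succeq2\mathbf G$. Define

$$\mathbf A=\mathbf N^{1/2}(\mathbf G^{-1}+\mathbf D\mathbf H\mathbf D)\mathbf N^{1/2}.$$

Then $\mathbf A+\mathbf A^H\succeq2\mathbf N(\mathbf G^{-1}+\mathbf D^2\mathbf G)=2\mathbf I$. Hence $\mathbf Z=\mathbf A^{-1}$ exists and satisfies $\mathbf Z+\mathbf Z^H\succeq2\mathbf Z^H\mathbf Z$. As in the classical Cayley transform, this says that $\mathbf K=2\mathbf Z-\mathbf I$ is a contraction.

For any vector $\mathbf v$, the Cauchy–Schwarz inequality gives

$$|v_i|^2+|(\mathbf H\mathbf D\mathbf v)_i|^2\ge\frac{|v_i+\sqrt{p_i}\,g_i(\mathbf H\mathbf D\mathbf v)_i|^2}{1+p_ig_i^2}.$$

The numerators involve the entries of $(\mathbf I+\mathbf G\mathbf D\mathbf H\mathbf D)\mathbf v=\mathbf G\mathbf N^{-1/2}\mathbf A\mathbf N^{-1/2}\mathbf v$. Sum over $i$ and use $\mathbf G^2\mathbf N^{-1}(\mathbf I+\mathbf D^2\mathbf G^2)^{-1}=\mathbf G$ to obtain

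$$\mathbf I+\mathbf D\mathbf H^H\mathbf H\mathbf D\succeq\mathbf N^{-1/2}\mathbf A^H\mathbf G\mathbf A\mathbf N^{-1/2}.$$

Inverting and applying (5) proves the lemma.

## Appendix III: Proof of Lemma 2

Note that $\eta_{ij}=1+\frac12(\beta_iy_j-\varphi_i)>\frac12$. If $\beta_i\le\beta_j$, then $\ln\eta_{ij}\le\eta_{ij}-1\le\frac12(\varphi_j-\varphi_i)$, and we are done.

Suppose $\beta_i>\beta_j$. Then $i<j$, so $y_i\le y_j$. Write $y=y_j$, and for $\beta\ge y$ and $0\le\varphi<1$ define

$$f(\beta,\varphi)=\ln\left(1+\frac{\beta y-\varphi}2\right)+\frac\varphi2-\frac12\ln(1+\beta^2-\varphi).$$

By (7), it suffices to prove $f(\beta_i,\varphi_i)\le f(\beta_j,\varphi_j)=\frac12\varphi_j-\frac12\ln\alpha_j$. We have

$$\frac{\partial f}{\partial\beta}=\frac{y(1-\varphi)-\beta(2-\varphi)}{(2+\beta y-\varphi)(1+\beta^2-\varphi)}\le0 .$$

There are two cases.

a) $\varphi_i\le\varphi_j$. Using $\ln(1+t)\le t$,

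$$f(\beta_i,\varphi_i)\le f(\beta_j,\varphi_i)\le\tfrac12\varphi_j-\tfrac12\ln(1+\beta_j^2-\varphi_i)\le f(\beta_j,\varphi_j).$$

b) $\varphi_i>\varphi_j$. Put $\beta_*=\varphi_i/y$. Since $\beta_jy<\varphi_i\le\beta_iy$, we have $\beta_j<\beta_*\le\beta_i$. On $[\beta_j,\beta_*]$ we have $\beta\ge y$ and $\beta y<1$, so

$$\frac{d}{d\beta}f(\beta,\beta y)=-\frac{(\beta-y)(2-\beta y)}{2(1+\beta^2-\beta y)}\le0 .$$

Therefore $f(\beta_i,\varphi_i)\le f(\beta_*,\beta_*y)\le f(\beta_j,\beta_jy)=f(\beta_j,\varphi_j)$.

## Appendix IV: Proofs of Lemmas 3 and 4

*Lemma 3.* We drop the subscript $[k]$. The block $\mathbf H$ is invertible because $\lambda_k>\epsilon$. Given $\mathbf z$, put $\mathbf w=\mathbf R^{1/2}\mathbf z$ and $\mathbf v=\mathbf H^{-1}\mathbf w$. Then $\|\mathbf w-\mathbf\Lambda\mathbf v\|^2\le\epsilon^2\|\mathbf v\|^2$. Completing the square in $\mathbf v$ turns this into

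$$\|\mathbf Q^{1/2}\mathbf v-\mathbf\Lambda\mathbf Q^{-1/2}\mathbf w\|\le\epsilon\|\mathbf Q^{-1/2}\mathbf w\|.$$

Since $\mathbf Q^{-1/2}\mathbf w=(\mathbf\Lambda+\epsilon\mathbf I)^{-1}\mathbf z$, the triangle inequality gives $\|\mathbf Q^{1/2}\mathbf v\|\le\|\mathbf z\|+\frac12\|\mathbf z\|$, as required.

*Lemma 4.* For an $\ell\times\ell$ contraction $\mathbf K$, put

$$\mathbf C=\tfrac12(\mathbf I-\mathbf R),\qquad\mathbf X=\mathbf I+(\mathbf I+\mathbf K)\mathbf C .$$

Then $\|\mathbf X\|\le2$. From $\mathbf R^{1/2}\mathbf Q^{1/2}=\mathbf\Lambda_{[\ell]}-\epsilon\mathbf I$ and $\mathbf C\mathbf Q^{1/2}=\epsilon\mathbf R^{1/2}$ we get

$$\mathbf R^{1/2}\mathbf X\mathbf Q^{1/2}-\mathbf\Lambda_{[\ell]}=\epsilon\begin{bmatrix}(\mathbf I-\mathbf R)^{1/2}&\mathbf R^{1/2}\end{bmatrix}\begin{bmatrix}-\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf K\end{bmatrix}\begin{bmatrix}(\mathbf I-\mathbf R)^{1/2}\\ \mathbf R^{1/2}\end{bmatrix}.$$

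The three matrices on the right are contractions. Since $\lambda_i\le\epsilon$ for $i>\ell$, the channel $\mathbf H$ is admissible for every such $\mathbf K$.

It remains to choose $\mathbf K$, and we may assume $j\ge1$. Let $d$ be the larger of $j$ and the number of indices with $\rho_i\ge1/3$. Split $\mathbf V$ into its first $d$ rows $\mathbf V_1$ and its remaining rows $\mathbf V_2$, which may be absent. Split $\mathbf C=\mathbf C_1\oplus\mathbf C_2$ in the same way, so that $\mathbf C_2\succeq\frac13\mathbf I$. Take polar decompositions

$$(\mathbf I+\mathbf C_1)\mathbf V_1=\mathbf U_1\mathbf P_1,\qquad\mathbf C_2\mathbf V_2=\mathbf U_2\mathbf P_2 .$$

Here $\mathbf U_1$ can be chosen with orthonormal columns because $d\ge j$, and $\mathbf U_2$ is a partial isometry with $\mathbf U_2^H\mathbf C_2\mathbf V_2=\mathbf P_2$. Choose

$$\mathbf K=\begin{bmatrix}\mathbf 0&\mathbf U_1\mathbf U_2^H\\ \mathbf 0&\mathbf 0\end{bmatrix}.$$

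The first $d$ rows of $\mathbf X\mathbf V$ are then $\mathbf U_1(\mathbf P_1+\mathbf P_2)$.

The square root is operator monotone, and $\mathbf V_1^H\mathbf V_1\preceq\mathbf I$. Hence $\mathbf P_1\succeq(\mathbf V_1^H\mathbf V_1)^{1/2}\succeq\mathbf V_1^H\mathbf V_1$. Similarly $\mathbf P_2\succeq\frac13\mathbf V_2^H\mathbf V_2$. Thus $\mathbf P_1+\mathbf P_2\succeq\frac13\mathbf I$, and

$$|\mathbf V^H\mathbf X^H\mathbf R\mathbf X\mathbf V|\ge9^{-j}\,|\mathbf U_1^H\mathbf R_{[d]}\mathbf U_1|.$$

If $d=j$, the last determinant is $\rho_1\cdots\rho_j$. If $d>j$, then $\mathbf R_{[d]}\succeq\frac13\mathbf I$, so it is at least $3^{-j}\ge3^{-j}\rho_1\cdots\rho_j$. The lemma follows in both cases.

## Appendix V: Proof of Corollary 1

For the upper bound, use the allocation of Section III, for which $m\le r$. Let $k$ be the number of indices with $x_i\ge1$. For $k<i\le m$ we have $\alpha_i\le2$, while for $i\le k$,

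$$\alpha_i\le\min\{1+s_i,2x_i\}\le2\max\left\{1,\frac{kp_i}P\right\}\min\left\{1+s_i,\frac{Pg_i^2}k\right\}.$$

Since $\max\{1,t\}\le e^{t/e}$ for $t\ge0$, the product of the maxima is at most $e^{k/e}$. As $2e^{1/e}<4$,

$$C_{\rm gen}\le r+\frac12\sum_{i\le k}\log\min\left\{1+s_i,\frac{Pg_i^2}k\right\}.$$

Now $q_i\rho_j=g_i^2\rho_j/\rho_i$. By (A3) with $c_i=\log\rho_i$, the second term exceeds $\Phi_k$ by at most $\frac12\sum_{i\le k/2}\log(\rho_i/\rho_{k+1-i})\le\Gamma$. Theorem 2 gives $C_{\rm gen}-C_{\rm rob}\le\Gamma+2r$.

For the lower bound, take $P$ large, $1+s_i=Pg_i^2/r$ for $i\le r$, and $s_i=0$ otherwise. Put $\Sigma=\frac12\sum_{i\le r}\log(1+s_i)$. Equal powers in (4) give $C_{\rm gen}\ge\Sigma-r/2$, and (A3) gives $\Phi_r=\Sigma-\Gamma$. For $k<r$ and $P$ sufficiently large,

$$\Phi_k\le\Sigma-\tfrac12\log(1+s_r)\le\Sigma-\Gamma .$$

Theorem 2 yields $C_{\rm rob}\le\Sigma-\Gamma+4r$, so the gap is at least $\Gamma-5r$.

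## References

[1] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, no. 4, pp. 1398–1407, 2007.

[2] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, no. 6, pp. 2593–2604, 2007.

[3] W. Guan and H. Luo, "Joint MMSE transceiver design in non-regenerative MIMO relay systems," *IEEE Commun. Lett.*, vol. 12, no. 7, pp. 517–519, 2008.

[4] Y. Rong, X. Tang, and Y. Hua, "A unified framework for optimizing linear nonregenerative multicarrier MIMO relay communication systems," *IEEE Trans. Signal Process.*, vol. 57, no. 12, pp. 4837–4851, 2009.

[5] S. Loyka and C. D. Charalambous, "On the compound capacity of a class of MIMO channels subject to normed uncertainty," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, pp. 2048–2063, 2012.

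[6] Y. Sun, C. E. Koksal, and N. B. Shroff, "Capacity of compound MIMO Gaussian channels with additive uncertainty," arXiv:1208.4656.

[7] S. Loyka and C. D. Charalambous, "Novel matrix singular value inequalities and their applications to uncertain MIMO channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, pp. 6623–6634, 2015.

[8] H. Shen, J. Wang, B. C. Levy, and C. Zhao, "Robust optimization for amplify-and-forward MIMO relaying from a worst-case perspective," *IEEE Trans. Signal Process.*, vol. 61, no. 21, 2013.

[9] H. Tang, W. Chen, J. Li, and H. Wan, "Achieving global optimality for joint source and relay beamforming design in two-hop relay channels," arXiv:2003.02081.

[10] S. Gong, S. Wang, S. Chen, C. Xing, and L. Hanzo, "Robust energy efficiency optimization for amplify-and-forward MIMO relaying systems," *IEEE Trans. Wireless Commun.*, vol. 18, no. 9, 2019.

[11] C. Xing, S. Wang, S. Chen, S. Ma, H. V. Poor, and L. Hanzo, "Matrix-monotonic optimization—Part I: Single-variable optimization," arXiv:1810.11244.

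[12] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*. New York: Academic Press, 1979.

[13] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, pp. 5534–5562, 2008.

[14] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.
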